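# Exactly Unbiased Local Metrics for Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a local metric can remove the entire bias of Nadaraya-Watson (NW) regression. For jointly Gaussian data, Noh, Sugiyama, Kim, Park, and Lee found a metric that cancels the leading term of an asymptotic expansion of the bias. We prove that a metric can make the finite-sample bias exactly zero at any prescribed bandwidth. We also find the number of samples needed for this, up to universal constants, and it does not depend on the dimensionality. Exact unbiasedness extends to broad classes of non-Gaussian inputs and nonlinear targets, with mean square error (MSE) $\mathcal O(1/N)$. Finally, for Gaussian data we give a metric learned from the sample whose bias is exponentially small and whose MSE matches that of least squares to first order in high dimensions.

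## 1 Introduction

Given data $\{\mathbf x_i,y_i\}_{i=1}^N$ with $\mathbf x_i\in\mathbb R^D$ and $y_i\in\mathbb R$, the NW estimator [9, 18] predicts the output at a query $\mathbf x$ by

$$\widehat y(\mathbf x)=\sum_{i=1}^N w_iy_i,\qquad w_i=\frac{K(\mathbf x_i,\mathbf x)}{\sum_{j=1}^N K(\mathbf x_j,\mathbf x)}.\tag{1}$$

The prediction is biased because the target varies under the kernel and the data surround the query unevenly. Both effects depend on the metric inside the kernel.

Metrics for kernel regression have been learned by minimizing empirical error [19] and from gradient outer products [3]. When the target varies in few directions, a suitable metric gives the nonparametric rate of the smaller dimension [1, 3, 7]. Noh et al. [10] instead choose the metric to make different contributions to the bias cancel. Their main theorem states that, for jointly Gaussian data, some metric removes the $h^2$ term of the bias, where $h$ is the bandwidth. The theorem leaves an $\mathcal O(h^4)$ remainder, and it treats the numerator and denominator of Eq. (1) as equal to their expectations. Balancing that remainder against a variance of order $1/(Nh^D)$ gives an MSE of order $N^{-8/(D+8)}$.

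In this work, we study the exact expectation of Eq. (1) and strengthen the theorem in three ways.

- **Exact cancellation with a sharp threshold (Theorem 1).** For Gaussian data, we define an explicit, dimension-free quantity $\Lambda(\mathbf x)$. If $N\ge14\Lambda$, every bandwidth admits an exactly unbiased metric. If $N<\Lambda/11$, no bandwidth admits one.
- **Non-Gaussian data (Theorem 5).** Exactly unbiased metrics with MSE $\mathcal O(1/N)$ exist at all small bandwidths whenever the matrix of the leading-order bias is indefinite. If the target ignores even one input direction, they exist at every bandwidth, for almost every query with nonzero gradient.
- **A learned metric (Theorem 9).** For Gaussian data with unknown parameters, an explicit algorithm has exponentially small bias. Its MSE exceeds that of least squares by at most a dimension-free multiple of $1/N$ and an exponentially small term.

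Locally linear regression (LLR) [13] also removes the bias for linear targets, but it needs weights of both signs. All estimators considered here keep the form of Eq. (1) and have positive weights.

Section 2 fixes the setting. Section 3 describes how the exact bias depends on the metric and reviews earlier cancellation methods. Section 4 states and proves the results, and Section 5 concludes.

## 2 Metrics in Kernel Methods

The data are independent copies of $(\mathbf X,Y)$, where $\mathbf X$ has a density $p$ on $\mathbb R^D$, $D\ge2$, and $\mathbb E Y^2<\infty$. The target is $y(\mathbf x)=\mathbb E[Y|\mathbf X=\mathbf x]$. As in [10], a *metric* is a symmetric matrix $A\succ0$ with determinant one, and the kernel is Gaussian:

$$K_i=K(\mathbf x_i,\mathbf x)=\exp\Big(-\frac{\|\mathbf x_i-\mathbf x\|_A^2}{2h^2}\Big),\qquad \|\mathbf u\|_A^2=\mathbf u^\top A\mathbf u.\tag{2}$$

The estimator depends only on $M=A/h^2$, and prescribing $h$ amounts to prescribing $\det M$. An invertible affine change of coordinates multiplies all such determinants by one constant. A statement about every bandwidth may therefore be proved in any affine coordinates.

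In Sections 4.1 and 4.2, as in the theorem of [10], the metric may depend on the distribution and the query but not on the sample. It may also depend on $N$ and $h$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 Finite-Sample Bias of the Nadaraya-Watson Estimator

We distinguish the exact bias from its plug-in approximation:

$$\mathrm{Bias}_N=\mathbb E\sum_{i=1}^N w_i\,y(\mathbf x_i)-y(\mathbf x),\qquad \mathrm{Bias}_\infty=\frac{\mathbb E[K_1y_1]}{\mathbb E K_1}-y(\mathbf x).\tag{3}$$

A metric is *unbiased* if $\mathrm{Bias}_N=0$. For smooth $p$ and $y$, the classical expansion is

$$\mathrm{Bias}_\infty=\frac{h^2}{2}\mathrm{tr}[A^{-1}B]+o(h^2),\qquad B=\nabla\nabla y+\frac{\nabla p\nabla^\top y+\nabla y\nabla^\top p}{p},\tag{4}$$

where $\nabla\nabla y$ is the Hessian and all functions are evaluated at $\mathbf x$. The metric of [10] solves $\mathrm{tr}[A^{-1}B]=0$.

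### 3.1 Metric Effects on the Exact Bias

Two observations will be used repeatedly.

*Sign change.* The sum in Eq. (3) is bounded by $\sum_i|y(\mathbf x_i)|$, so $\mathrm{Bias}_N$ is continuous in $A$ by dominated convergence. Any two metrics are joined by a compact path of metrics, obtained by normalizing their convex combinations. If their biases at bandwidth $h$ have opposite signs, some metric on this path is unbiased at the same $h$.

*Nearest-neighbor limit.* Let $(\mathbf W,\mathbf T)\in\mathbb R^k\times\mathbb R^{D-k}$, with $1\le k<D$, be an invertible linear image of $\mathbf X-\mathbf x$. Consider the matrices $M$ with quadratic form

$$\lambda\|\mathbf W\|^2+\lambda'\|\mathbf T\|^2.\tag{5}$$

Fixing $h$ fixes $\lambda^k(\lambda')^{D-k}$, so $\lambda'\to0$ as $\lambda\to\infty$. The weights then concentrate on the almost surely unique index $i_*$ that minimizes $\|\mathbf W_i\|$. By dominated convergence,

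$$\mathrm{Bias}_N\longrightarrow\mathbb E\,y(\mathbf x_{i_*})-y(\mathbf x).\tag{6}$$

This limit does not depend on $h$. Two choices of $\mathbf W$ whose limits have opposite signs therefore give an unbiased metric at every bandwidth.

### 3.2 Earlier Methods of Cancelling Bias

The use of kernel shape to cancel a leading term with an indefinite Hessian appears in density estimation [12, 15] and in off-policy evaluation [4]. For LLR, Panknin et al. [11] observe that a small deviation from such a shape can asymptotically offset higher-order terms. Hazelton [2] and Sain and Scott [14] study special bandwidths at which a density estimate has zero bias at a point, giving MSE $\mathcal O(1/N)$. We take the idea of looking for a root of the bias from these works. The bias of a density estimate does not depend on $N$, however, so no sample-size threshold arises there. For NW regression at a fixed bandwidth, Tosatto et al. [16] give upper bounds on the infinite-sample bias.

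Another approach shifts the NW weights to correct for an uneven design [6, 8]. The shear in Proposition 7 imitates such a shift using only a metric. The bandwidth equation in Algorithm 1 is a form of model calibration [20].

## 4 Unbiased Metrics for Nadaraya-Watson Regression

We treat Gaussian data first, then general distributions, and then the problem of learning the metric.

### 4.1 Exact Unbiasedness for Gaussian Data

Let $(\mathbf X,Y)$ be a nondegenerate Gaussian, and let $s^2=\mathrm{Var}\,y(\mathbf X)$. If $s=0$, every metric is unbiased, so we assume $s>0$. In the whitened coordinates $\mathbf z=\Sigma_{\mathbf x}^{-1/2}(\mathbf x-\mu_{\mathbf x})$, the target is $\mu_y+s\,\mathbf b^\top\mathbf z$ for a unit vector $\mathbf b$. We decompose the query as

$$\mathbf z=\tau\mathbf b+\rho\mathbf n,\qquad \mathbf n\perp\mathbf b,\quad\|\mathbf n\|=1,\quad\rho\ge0.\tag{7}$$

Thus $\tau$ is the standardized target value, and $\rho$ is the distance to the line on which $\nabla p$ and $\nabla y$ are linearly dependent. Define

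$$\Lambda=\Big(1+\frac{|\tau|}{\min(1,\rho)}\Big)e^{\tau^2/2},\tag{8}$$

with $\Lambda=1$ if $\tau=0$, and $\Lambda=\infty$ if $\rho=0$ and $\tau\neq0$.

**Theorem 1**: *For every such Gaussian, every $D\ge2$, and every query $\mathbf x$, the following hold.*

*(a) If $N\ge14\Lambda$, then for every $h>0$ there is a metric with $\mathbb E\,\widehat y(\mathbf x)=y(\mathbf x)$.*

*(b) If $N<\Lambda/11$, then $\mathbb E\,\widehat y(\mathbf x)\ne y(\mathbf x)$ for every metric and every $h>0$.*

The theorem follows from Propositions 2 and 3 and Lemma 4. We work in whitened coordinates and replace $Y$ by $-Y$ if necessary, so that $\tau\ge0$. The standard normal density and upper tail are denoted by $\varphi$ and $\overline\Phi$.

For $\rho>0$, we tilt $\mathbf b$ toward the query by setting

$$r=\min(1,\rho),\quad\kappa=\frac{r^2}{2(\tau+r)},\quad\alpha=\frac\kappa\rho,\quad\mathbf v=\frac{\mathbf b+\alpha\mathbf n}{\sqrt{1+\alpha^2}},\quad t=\mathbf v^\top\mathbf z.\tag{9}$$

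Each of $\kappa$, $\kappa\tau$, $\alpha$, and $\kappa\tau/\rho^2$ is at most $1/2$. Hence

$$0<t\le\tau+\tfrac12,\qquad t^2\le\tau^2+\tfrac54,\qquad(\mathbf b^\top\mathbf v)\,t=\frac{\tau+\kappa}{1+\alpha^2},\qquad\tau(1+\alpha^2)\le\tau+\frac\kappa2.\tag{10}$$

**Proposition 2**: *Let $\tau,\rho>0$ and $N\ge14\Lambda$. The limit in Eq. (6) is negative for $W_i=\mathbf n^\top(\mathbf z_i-\mathbf z)$ and positive for $W_i=\mathbf v^\top(\mathbf z_i-\mathbf z)$.*

**Proof**: The limit equals $s(\mathbb E\,\mathbf b^\top\mathbf z_{i_*}-\tau)$. The components of the data orthogonal to the chosen direction are centered and independent of $i_*$. For the direction $\mathbf n$, the limit is therefore $-s\tau<0$. For the direction $\mathbf v$,

$$\mathbb E\,\mathbf b^\top\mathbf z_{i_*}=(\mathbf b^\top\mathbf v)(t+\mathbb EW_{i_*}).$$

Since $W_i\sim\mathcal N(-t,1)$, its conditional mean given $|W_i|=a$ is $-a\tanh(ta)$. With $R=\min_i|W_i|$, this gives

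$$\mathbb EW_{i_*}=-\mathbb E[R\tanh(tR)]\ge-t\,\mathbb ER^2.$$

The normal hazard rate $\varphi/\overline\Phi$ is increasing. The hazard rate of $|W_i|$ at any $a\ge0$ therefore satisfies

$$\frac{\varphi(a-t)+\varphi(a+t)}{\overline\Phi(a-t)+\overline\Phi(a+t)}\ge\frac{\varphi(-t)}{\overline\Phi(-t)}\ge\varphi(t).$$

It follows that $\mathbb P(R>a)\le e^{-N\varphi(t)a}$. Put $q=\tau/r$, and note that $1+\tau/\kappa=1+2q+2q^2\le2(1+q)^2$. Then

$$\mathbb ER^2\le\frac{2}{N^2\varphi(t)^2}\le\frac{4\pi e^{5/4}}{196(1+q)^2}<\frac1{4(1+q)^2}\le\frac{\kappa}{2(\tau+\kappa)}.$$

By Eq. (10),

$$\mathbb E\,\mathbf b^\top\mathbf z_{i_*}\ge\frac{(\tau+\kappa)(1-\mathbb ER^2)}{1+\alpha^2}>\frac{\tau+\kappa/2}{1+\alpha^2}\ge\tau.\qquad∎$$

**Proposition 3**: *Let $\tau>0$. If some $M\succ0$ gives $\mathrm{Bias}_N=0$, then $\rho>0$ and $N\ge\Lambda/11$.*

**Proof**: First let $\rho\ge1/2$. Since the weights sum to one, zero bias implies $\tau\le\mathbb E\max_i\mathbf b^\top\mathbf z_i$. For $a\ge0$, the inequality $\overline\Phi(a)\ge a\varphi(a)/(1+a^2)$ gives

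$$\tau\le a+N\,\mathbb E(\mathbf b^\top\mathbf z_1-a)_+=a+N\big(\varphi(a)-a\overline\Phi(a)\big)\le a+\frac{N\varphi(a)}{1+a^2}.$$

If $\tau\ge1$, take $a=\tau-1/\tau$. Then $\varphi(a)\le e\,\varphi(\tau)$ and $1+a^2\ge3\tau^2/4$, so

$$N\ge\frac{3\tau}{4e\,\varphi(\tau)}\ge\frac14(1+\tau)e^{\tau^2/2}.$$

If $\tau<1$, the last expression is less than one, so it is again at most $N$. Because $\Lambda\le2(1+\tau)e^{\tau^2/2}$, we obtain $N\ge\Lambda/8$.

Now let $\rho<1/2$. In an orthonormal eigenbasis of $M$, let $\zeta_j$ and $u_{ij}$ be the coordinates of $\mathbf z$ and $\mathbf u_i=\mathbf z_i-\mathbf z$. Put

$$G(a)=a\tanh a,\qquad Q_i=\sum_{j=1}^DG(\zeta_ju_{ij}).\tag{11}$$

Lemma 4 below shows that $\mathbb E\min_iQ_i\le\rho^2$. Since $\mathbf z\ne0$, each $Q_i$ is almost surely positive, and so $\rho>0$. Markov's inequality and a union bound give

$$\tfrac12\le N\,\mathbb P(Q_1\le2\rho^2).\tag{12}$$

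We have $2\rho^2<1/2<G(1)$, and $G(a)\ge3a^2/4$ for $|a|\le1$. The event in Eq. (12) therefore implies $\sum_j\zeta_j^2u_{1j}^2\le\eta^2$, where $\eta^2=8\rho^2/3\le2/3$.

Let $\boldsymbol\xi$ be a standard normal vector, and put $S=\sum_j\zeta_j^2\xi_j^2$. The law of $\mathbf u_1$ has density $e^{-\mathbf z^\top\boldsymbol\xi-\|\mathbf z\|^2/2}$ relative to that of $\boldsymbol\xi$. Averaging over coordinate signs and using $\cosh a\le e^{a^2/2}$, we get

$$\mathbb P(Q_1\le2\rho^2)\le e^{-\|\mathbf z\|^2/2}\,\mathbb E\Big[\mathbf 1_{\{S\le\eta^2\}}\prod_j\cosh(\zeta_j\xi_j)\Big]\le e^{-\tau^2/2}e^{1/3}\,\mathbb P(S\le\eta^2).$$

Whatever the eigenbasis is,

$$\mathbb P(S\le\eta^2)\le e^{1/2}\,\mathbb Ee^{-S/(2\eta^2)}=e^{1/2}\prod_j\Big(1+\frac{\zeta_j^2}{\eta^2}\Big)^{-1/2}\le\frac{e^{1/2}\eta}{\|\mathbf z\|}.$$

Since $e^{5/6}\sqrt{8/3}<3.8$ and $\|\mathbf z\|\ge(\tau+\rho)/\sqrt2$, Eq. (12) yields

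$$N\ge\frac{(\tau+\rho)e^{\tau^2/2}}{7.6\sqrt2\,\rho}\ge\frac\Lambda{11}.\qquad∎$$

**Lemma 4**: *If $\mathrm{Bias}_N=0$, the variables in Eq. (11) satisfy $\mathbb E\sum_iw_iQ_i\le\rho^2$.*

**Proof**: Let $\mathbf d=-\mathbb E\sum_iw_i\mathbf u_i$, so that $\mathrm{Bias}_N=-s\,\mathbf b^\top\mathbf d$. The coordinates $u_{ij}\sim\mathcal N(-\zeta_j,1)$ are independent. Because $M$ is diagonal in this basis, the weights depend only on their absolute values. Conditioning on those values gives

$$d_j=\mathbb E\sum_iw_i\,u_{ij}\tanh(\zeta_ju_{ij}),\qquad\zeta_jd_j=\mathbb E\sum_iw_i\,G(\zeta_ju_{ij})\ge0.\tag{13}$$

The same conditioning shows that $\mathbb EG(\zeta_ju_{ij})=-\zeta_j\mathbb Eu_{ij}=\zeta_j^2$.

With all other coordinates fixed, $w_i$ is nonincreasing in $|u_{ij}|$ and $G(\zeta_ju_{ij})$ is nondecreasing. Chebyshev's association inequality gives $\mathbb E[w_iG(\zeta_ju_{ij})]\le\zeta_j^2\,\mathbb Ew_i$. Summing over $i$, we find $0\le\zeta_jd_j\le\zeta_j^2$. Also, $d_j=0$ when $\zeta_j=0$. Hence $d_j^2\le\zeta_jd_j$ for every $j$, and $\|\mathbf d\|^2\le\mathbf z^\top\mathbf d$.

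If $\mathbf b^\top\mathbf d=0$, Eq. (7) now gives

$$\mathbf z^\top\mathbf d=\rho\,\mathbf n^\top\mathbf d\le\rho\|\mathbf d\|\le\rho\sqrt{\mathbf z^\top\mathbf d}.$$

Thus $\mathbf z^\top\mathbf d\le\rho^2$, and $\mathbf z^\top\mathbf d=\mathbb E\sum_iw_iQ_i$ by Eq. (13). ∎

For $\tau>0$, Proposition 2 and Section 3.1 prove Theorem 1(a), and Proposition 3 proves Theorem 1(b). For $\tau=0$, reflection across $\mathbf b^\perp$ fixes the query and changes the sign of $\mathbf b^\top\mathbf z_i$. Every isotropic kernel in whitened coordinates is then unbiased, and part (b) is vacuous. This completes the proof of Theorem 1.

### 4.2 Exact Unbiasedness for Non-Gaussian Data

The next theorem drops the Gaussian assumption and also controls the variance. We assume that $p$ and $y$ are continuous and $p(\mathbf x)>0$, together with one of two conditions.

**(I) Indefinite bias matrix.** At $\mathbf x$, the density is differentiable, the target is twice differentiable, and the matrix $B$ of Eq. (4) has eigenvalues of both signs.

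**(II) An ignored direction.** The target depends on its argument only through an orthogonal projection $P$ of rank $k<D$. It is differentiable at $\mathbf x$, and

$$\nabla y(\mathbf x)\ne0,\qquad\mathbf x\ne\mathbb E[\mathbf X\,|\,P\mathbf X=P\mathbf x],\tag{14}$$

where the conditional mean is computed from $p$. Moreover, $|y(\mathbf u)|\le C(1+\|\mathbf u\|)^m$ and $p(\mathbf u)\le C(1+\|\mathbf u\|)^{-D-m}$ for some $m\ge1$ and all $\mathbf u$.

The second requirement in Eq. (14) excludes at most one point of each fiber of $P$, and hence a set of measure zero. For a linear target, the excluded set is the inverse regression curve [5] of the noiseless response.

**Theorem 5**: *Under (I), there are $N_0$ and $h_0>0$ such that an unbiased metric exists for every $N\ge N_0$ and every $h\le h_0$. Under (II), there is $N_0$ such that an unbiased metric exists for every $N\ge N_0$ and every $h>0$. In both cases the metrics can be chosen so that*

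$$\mathbb E\big(\widehat y(\mathbf x)-y(\mathbf x)\big)^2\le C_h/N,$$

*where $C_h$ depends on the distribution, the query, and $h$, but not on $N$.*

Propositions 6 and 7 provide the sign changes, and Lemma 8 bounds the variance.

**Proposition 6**: *Under (I), there are $N_0$ and $h_0>0$ such that $\mathrm{Bias}_N$ takes both signs as the metric varies, whenever $N_0\le N\le\infty$ and $h\le h_0$.*

**Proof**: By symmetry, it is enough to produce a positive bias. Fix a metric with $\mathrm{tr}[A^{-1}B]>0$, which is possible by stretching $A^{-1}$ along an eigenvector of $B$ with positive eigenvalue. Let $R_i=\|\mathbf x_i-\mathbf x\|_A$ and $\psi(a)=\mathbb E[y(\mathbf x_1)-y(\mathbf x)\,|\,R_1=a]$. Taylor's formula gives

$$\big(y(\mathbf x+\mathbf u)-y(\mathbf x)\big)\,p(\mathbf x+\mathbf u)=p(\mathbf x)\big(\mathbf u^\top\nabla y+\tfrac12\mathbf u^\top B\mathbf u\big)+o(\|\mathbf u\|^2).$$

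Averaging over $\mathbf u=aA^{-1/2}\boldsymbol\omega$, with $\boldsymbol\omega$ uniform on the unit sphere, yields $\psi(a)=a^2\,\mathrm{tr}[A^{-1}B]/(2D)+o(a^2)$. Choose $a_0$ so that $\psi(a)\ge ca^2$ for $a\le a_0$, and so that $p\ge p(\mathbf x)/2$ within $A$-distance $a_0$ of $\mathbf x$. Then $\mathrm{Bias}_N=\mathbb E\sum_iw_i\psi(R_i)\ge cJ_1-J_2$, where

$$J_1=\mathbb E\sum_iw_iR_i^2\,\mathbf 1_{\{R_i\le a_0\}},\qquad J_2=\mathbb E\sum_iw_i|\psi(R_i)|\,\mathbf 1_{\{R_i>a_0\}}.$$

Since $w_i\ge K_i/N$, the shell $h/2\le R_i\le h$ gives $J_1\ge ch^{D+2}$ for $h\le a_0$. The nearest point has weight at least $1/N$, so we also have

$$J_1\ge N^{-3}\,\mathbb P\big(1/N\le\min_iR_i\le a_0\big).$$

This probability does not involve $h$. It tends to one because $\mathbb P(R_1\le a_0)>0$ and $N\,\mathbb P(R_1<1/N)=\mathcal O(N^{1-D})$.

To bound $J_2$, let $p_0=\mathbb P(R_1\le a_0/2)>0$. By Hoeffding's inequality, at least $p_0N/2$ indices $j\ne i$ satisfy $R_j\le a_0/2$, except on an event that is independent of $\mathbf x_i$ and has probability at most $Ce^{-cN}$. Outside that event, $R_i>a_0$ implies $w_i\le2e^{-3a_0^2/(8h^2)}/(p_0N)$. Since $\mathbb E|\psi(R_1)|<\infty$, we conclude for large $N$ and all $h\le a_0$ that

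$$\mathrm{Bias}_N\ge c\big(h^{D+2}+N^{-3}\big)-C\big(e^{-c/h^2}+Ne^{-cN}\big).$$

For suitable $N_0$ and $h_0$, this is at least $ch^{D+2}/2$. The case $N=\infty$ follows because $\mathrm{Bias}_N\to\mathrm{Bias}_\infty$ by Lemma 8. ∎

**Proposition 7**: *Under (II), there is $N_0$ such that $\mathrm{Bias}_N$ takes both signs as the metric varies, whenever $N_0\le N\le\infty$ and $h>0$.*

**Proof**: Use orthonormal coordinates $(\mathbf a,\mathbf t)\in\mathbb R^k\times\mathbb R^{D-k}$ centered at $\mathbf x$, in which the target is $y(\mathbf x)+f(\mathbf a)$. By Eq. (14), the vectors $\mathbf g=\nabla f(0)$ and $\mathbf c=\int\mathbf t\,p(0,\mathbf t)\,d\mathbf t$ are nonzero. For $0<|\epsilon|\le1$, apply the shear

$$\mathbf W=\mathbf a-\epsilon\,\mathbf g\,\mathbf c^\top\mathbf t,\qquad\mathbf T=\mathbf t,$$

and define

$$q_\epsilon(\mathbf w)=\int p(\mathbf w+\epsilon\mathbf g\mathbf c^\top\mathbf t,\mathbf t)\,d\mathbf t,\qquad n_\epsilon(\mathbf w)=\int(fp)(\mathbf w+\epsilon\mathbf g\mathbf c^\top\mathbf t,\mathbf t)\,d\mathbf t.$$

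Both integrands are bounded in absolute value by $C(1+\|\mathbf t\|)^{-D}$, which is integrable on $\mathbb R^{D-k}$. Both functions are therefore continuous, and $q_\epsilon(0)>0$ because $p(\mathbf x)>0$. So $\psi_\epsilon(\mathbf w)=n_\epsilon(\mathbf w)/q_\epsilon(\mathbf w)$, the conditional mean of $f$ given $\mathbf W=\mathbf w$, is continuous at zero.

Differentiability at zero and the growth bound give $|f(\mathbf a)|\le C\|\mathbf a\|(1+\|\mathbf a\|)^{m-1}$. Thus $|f(\epsilon\mathbf g\mathbf c^\top\mathbf t)/\epsilon|\le C(1+\|\mathbf t\|)^m$, and dominated convergence yields

$$\lim_{\epsilon\to0}\frac{n_\epsilon(0)}\epsilon=\|\mathbf g\|^2\|\mathbf c\|^2>0.\tag{15}$$

We can therefore fix two values of $\epsilon$ at which $\psi_\epsilon(0)$ has opposite signs.

For either value, the limit in Eq. (6) is $\mathbb E\psi_\epsilon(\mathbf W_{i_*})$. As $N\to\infty$, we have $\mathbf W_{i_*}\to0$ in probability. For every $\delta>0$,

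$$\mathbb E\big[|\psi_\epsilon(\mathbf W_{i_*})|\,\mathbf 1_{\{\|\mathbf W_{i_*}\|>\delta\}}\big]\le N\,\mathbb E|\psi_\epsilon(\mathbf W)|\;\mathbb P(\|\mathbf W\|>\delta)^{N-1}\to0.$$

Hence $\mathbb E\psi_\epsilon(\mathbf W_{i_*})\to\psi_\epsilon(0)$. The two limits in Eq. (6) have opposite signs for all $N\ge N_0$, where $N_0$ does not depend on $h$.

For $N=\infty$, use Eq. (5) and rescale $\mathbf w$ by $\sqrt\lambda$ in both integrals defining $\mathrm{Bias}_\infty$. The integrands are dominated by $Ce^{-\|\mathbf w\|^2/2}(1+\|\mathbf t\|)^{-D}$. Thus $\mathrm{Bias}_\infty\to\psi_\epsilon(0)$ as $\lambda\to\infty$ with $h$ fixed, and both signs occur again. ∎

**Lemma 8**: *Let $\theta=y(\mathbf x)+\mathrm{Bias}_\infty$. Uniformly over any compact set of matrices $M\succ0$, we have $\mathbb E(\widehat y(\mathbf x)-\theta)^2\le C/N$.*

**Proof**: On the compact set, $\theta$ is bounded and $\mathbb EK_1\ge k_0>0$. The variables $K_i(y_i-\theta)$ are independent and centered, and $K_i\le1$. The event $\sum_iK_i\ge Nk_0/2$ therefore contributes at most $4\,\mathbb E(Y-\theta)^2/(Nk_0^2)$. On its complement,

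$$(\widehat y(\mathbf x)-\theta)^2\le\sum_i(y_i-\theta)^2\,\mathbf 1_{\{\sum_{j\ne i}K_j<Nk_0/2\}}.$$

By independence and Hoeffding's inequality, the right side has expectation at most $CNe^{-cN}$. ∎

The existence claims of Theorem 5 follow from the two propositions and Section 3.1. For the MSE, fix $h$ and two metrics whose values of $\mathrm{Bias}_\infty$ have opposite signs. By Lemma 8, their values of $\mathrm{Bias}_N$ also have opposite signs for all large $N$. An unbiased metric then lies on the fixed compact path between them. Its MSE equals its variance, which is at most $\mathbb E(\widehat y(\mathbf x)-\theta)^2\le C/N$. The finitely many remaining values of $N$ are absorbed into $C_h$, since every metric has MSE at most $N\,\mathbb E(Y-y(\mathbf x))^2$. This proves Theorem 5.

A Gaussian with $\rho>0$ satisfies (II) with $k=1$. At such queries, the metrics in Theorem 1(a) can therefore be chosen with MSE $\mathcal O(1/N)$ at each fixed bandwidth.

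### 4.3 Learning the Metric from a Gaussian Model

We return to the Gaussian setting, now with unknown parameters and noise variance $\sigma^2=\mathrm{Var}(Y|\mathbf X)$. Algorithm 1 estimates the direction $\mathbf v$ of Eq. (9). It then selects a bandwidth at which the weights reproduce the fitted target value.

---

**Algorithm 1** Calibrated Local Metric for NW Regression

**Input:** data $\{\mathbf x_i,y_i\}_{i=1}^N$ and query $\mathbf x$

**Output:** $\widehat y(\mathbf x)$

**Procedure:**

1. Compute the input mean $\widehat\mu$, the input covariance $\widehat\Sigma$ with divisor $N$, and the least squares fit $\widehat\ell(\mathbf u)=\bar y+\widehat\beta^\top(\mathbf u-\widehat\mu)$.
2. Set $\widehat{\mathbf z}_i=\widehat\Sigma^{-1/2}(\mathbf x_i-\widehat\mu)$ and $\widehat{\mathbf z}=\widehat\Sigma^{-1/2}(\mathbf x-\widehat\mu)$. Let $\widehat{\mathbf b}$ be the unit vector along $\pm\widehat\Sigma^{1/2}\widehat\beta$ for which $\widehat\tau=\widehat{\mathbf b}^\top\widehat{\mathbf z}\ge0$.
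3. Apply Eqs. (7) and (9) to $\widehat{\mathbf z}$ and $\widehat{\mathbf b}$ to obtain $\widehat\rho$, $\widehat\kappa$, $\widehat{\mathbf v}$, and $\widehat t$. With $\gamma=1/(N(D+\|\widehat{\mathbf z}\|^2))$, define
$$K_i(\lambda)=\exp\Big(-\frac\lambda2(\widehat{\mathbf z}_i-\widehat{\mathbf z})^\top(\widehat{\mathbf v}\widehat{\mathbf v}^\top+\gamma I)(\widehat{\mathbf z}_i-\widehat{\mathbf z})\Big).$$
4. Take the smallest $\lambda\ge0$ whose normalized weights satisfy
$$\sum_iw_i(\lambda)\,\widehat\ell(\mathbf x_i)=\widehat\ell(\mathbf x).\tag{16}$$
If there is no solution, take $\lambda=0$. Return $\sum_iw_i(\lambda)y_i$.

---

For $N\ge D+3$, these steps are almost surely well defined, because $\widehat\beta$ has a density given the inputs. When $\lambda>0$, the output is the NW estimator with $A/h^2=\lambda\widehat\Sigma^{-1/2}(\widehat{\mathbf v}\widehat{\mathbf v}^\top+\gamma I)\widehat\Sigma^{-1/2}$.

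We compare it with the least squares prediction $\widehat\ell(\mathbf x)$, which is unbiased and has conditional variance $\sigma^2(1+\|\widehat{\mathbf z}\|^2)/N$. By the formula for the inverse Wishart mean, the MSE of least squares is

$$\mathrm{MSE}_{\rm LS}=\sigma^2\Big(\frac1N+\frac{\tau^2+\rho^2+D/N}{N-D-2}\Big).\tag{17}$$

**Theorem 9**: *For every $L\ge1$ there is a constant $C$, depending only on $L$, with the following property. Suppose that $|\tau|\le L$, $\rho\ge1/L$, $\sigma\le Ls$, and $N\ge C(D+\rho^2)$. Then the output of Algorithm 1 satisfies*

$$\big|\mathbb E\,\widehat y(\mathbf x)-y(\mathbf x)\big|\le Cs\,e^{-N/(C(1+\rho^2))},$$

$$\mathbb E\big(\widehat y(\mathbf x)-y(\mathbf x)\big)^2\le\mathrm{MSE}_{\rm LS}+\frac{C\sigma^2}N+Cs^2e^{-N/(C(1+\rho^2))}.$$

**Proof**: Let $e_i=y_i-\widehat\ell(\mathbf x_i)$. Given the inputs, the residual vector is a centered Gaussian with covariance at most $\sigma^2I$, and it is independent of $\widehat\ell$. The weights depend only on the inputs and $\widehat\ell$. Write $\widehat y(\mathbf x)=U+\sum_iw_ie_i$, where $U=\sum_iw_i\widehat\ell(\mathbf x_i)$. Conditioning on the inputs and $\widehat\ell$ gives

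$$\mathbb E\,\widehat y(\mathbf x)=\mathbb EU,\qquad\mathbb E(\widehat y(\mathbf x)-y(\mathbf x))^2\le\mathbb E(U-y(\mathbf x))^2+\sigma^2\,\mathbb E\sum_iw_i^2.$$

Let $F$ be the event that Eq. (16) has no solution. Then $U=\bar y$ on $F$, and $U=\widehat\ell(\mathbf x)$ elsewhere. The hypotheses give $\mathbb E(\bar y-y(\mathbf x))^4\le Cs^4$ and $\mathrm{MSE}_{\rm LS}\le Cs^2$. By the Cauchy-Schwarz inequality,

$$|\mathbb EU-y(\mathbf x)|=\big|\mathbb E[(\bar y-\widehat\ell(\mathbf x))\mathbf 1_F]\big|\le Cs\sqrt{\mathbb P(F)},$$

$$\mathbb E(U-y(\mathbf x))^2\le\mathrm{MSE}_{\rm LS}+Cs^2\sqrt{\mathbb P(F)}.$$

Since $\sum_iw_i^2\le1$ always holds, Lemma 10 finishes the proof. ∎

**Lemma 10**: *Under the hypotheses of Theorem 9, with probability at least $1-Ce^{-N/(C(1+\rho^2))}$, Eq. (16) has a solution and $\sum_iw_i^2\le C/N$.*

**Proof**: The weights are invariant under invertible affine maps of the inputs. We may thus assume that $\mathbf X\sim\mathcal N(0,I)$, the query is $\mathbf z$, and the true slope is $\beta=s\mathbf b$. All constants below depend only on $L$, including a small $\epsilon$ that is fixed in Step 3.

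*Step 1: a likely event.* Put $\boldsymbol\Delta=\widehat\Sigma^{1/2}(\widehat\beta-\beta)$, and consider the following conditions.

1. $\|\widehat\mu\|\le\epsilon$ and $\|\widehat\Sigma-I\|_{\rm op}\le\epsilon$.
2. The empirical and true probabilities of every intersection of two half-spaces differ by at most $\epsilon$.
3. $\|\boldsymbol\Delta\|\le\epsilon s$ and $|\boldsymbol\Delta^\top\widehat{\mathbf z}|\le\epsilon s$.

For $N\ge CD/\epsilon^2$, each of the first two conditions fails with probability at most $Ce^{-c\epsilon^2N}$. For the first, this is the standard concentration of a Gaussian sample mean and covariance [17, Chapters 3 and 4]. For the second, the class has VC dimension $\mathcal O(D)$. The expected supremum of the deviations is then at most $C\sqrt{D/N}$ [17, Section 8.3], and the bounded differences inequality gives the tail bound.

Given the inputs, $\boldsymbol\Delta\sim\mathcal N(0,\sigma^2I/N)$. Condition 1 implies $\|\widehat{\mathbf z}\|^2\le C(1+\rho^2)$. Gaussian tail bounds now show that all three conditions hold with the stated probability. We work on this event.

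*Step 2: a positive margin.* Conditions 1 and 3 give

$$\widehat\tau=\frac{|\beta^\top(\mathbf z-\widehat\mu)+\boldsymbol\Delta^\top\widehat{\mathbf z}|}{\|\widehat\Sigma^{1/2}\beta+\boldsymbol\Delta\|}=|\tau|+\mathcal O(\epsilon),\qquad\|\widehat{\mathbf z}\|^2\ge(1-\mathcal O(\epsilon))(\tau^2+\rho^2),$$

where the second bound uses $\|\mathbf z\|\ge1/L$. For small $\epsilon$, it follows that $\widehat\tau\le2L$ and $\widehat\rho\ge1/(2L)$. By Eq. (10), there is $\delta=\delta(L)>0$ such that

$$0\le\widehat t\le2L+1,\qquad(\widehat{\mathbf b}^\top\widehat{\mathbf v})\,\widehat t-\widehat\tau\ge2\widehat\kappa/5\ge\delta.$$

Fix $\lambda_0=2(2L+1)/\delta$.

*Step 3: the weighted mean at $\lambda_0$.* Choose a unit vector $\mathbf v'\perp\widehat{\mathbf v}$ such that $\widehat{\mathbf b}$ lies in the span of $\widehat{\mathbf v}$ and $\mathbf v'$. Let $\nu$ be the empirical law of the pairs $(\widehat{\mathbf v}^\top\widehat{\mathbf z}_i,\mathbf v'^\top\widehat{\mathbf z}_i)$. Each coordinate has second moment one under $\nu$. By conditions 1 and 2, the distribution function of $\nu$ is uniformly within $\mathcal O(\epsilon)$ of that of $\mathcal N(0,I_2)$.

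Put $k_t(u_1)=e^{-\lambda_0(u_1-t)^2/2}$. As $\epsilon\to0$, the $\nu$-integrals of $k_t$, $u_1k_t$, and $u_2k_t$ approach their Gaussian values, uniformly over all such $\nu$ and all $t\in[0,2L+1]$. To see this, take any sequence of such laws and parameters with $\epsilon\to0$, and pass to a subsequence along which $t$ converges. The laws converge weakly, the functions $k_t$ converge uniformly, and the second moments give uniform integrability. This argument takes place in $\mathbb R^2$ and does not involve $D$.

Under $\mathcal N(0,I_2)$, the integral of $k_t$ is at least $(1+\lambda_0)^{-1/2}e^{-t^2/2}$, and the $k_t$-weighted mean is $(\lambda_0t/(1+\lambda_0),\,0)$. At $t=\widehat t$, Step 2 shows that the component of this mean along $\widehat{\mathbf b}$ is at least $\widehat\tau+\delta/2$.

It remains to account for $\gamma I$. Since $N^{-1}\sum_i\|\widehat{\mathbf z}_i-\widehat{\mathbf z}\|^2=D+\|\widehat{\mathbf z}\|^2$, this term changes the values $K_i(\lambda_0)$ by at most $\lambda_0/(2N)$ on average. Since $|\widehat{\mathbf b}^\top\widehat{\mathbf z}_i|\le\sqrt N$, it changes the average of $K_i(\lambda_0)\,\widehat{\mathbf b}^\top\widehat{\mathbf z}_i$ by at most $\lambda_0/(2\sqrt N)$. For $\epsilon$ small enough and $N\ge C$, we conclude that

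$$\sum_iw_i(\lambda_0)\,\widehat{\mathbf b}^\top\widehat{\mathbf z}_i>\widehat\tau,\qquad\sum_iK_i(\lambda_0)\ge cN.\tag{18}$$

*Step 4: the root.* Eq. (16) is equivalent to $\sum_iw_i(\lambda)\,\widehat{\mathbf b}^\top\widehat{\mathbf z}_i=\widehat\tau$. The left side is continuous in $\lambda$ and vanishes at $\lambda=0$. By Eq. (18), a smallest solution exists and is at most $\lambda_0$. Each $K_i(\lambda)$ is nonincreasing in $\lambda$, so at this solution $\sum_iw_i^2\le\max_iw_i\le1/(cN)$. ∎

### 4.4 Interpretation of the Results

The threshold $\Lambda$ reflects two obstacles. A weighted average cannot leave the range of the data, and reaching a standardized value $\tau$ takes about $(1+|\tau|)e^{\tau^2/2}$ samples. In addition, Lemma 4 shows that every metric pulls the weighted mean toward the center of the data. This pull causes no bias only when it is orthogonal to $\mathbf b$, which becomes harder to arrange as $\rho$ shrinks. Neither obstacle involves $D$. For example, if $|\tau|\le1$ and $\rho\ge1$, then 47 samples suffice in every dimension and at every bandwidth.

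When $\rho=0$ and $\tau\ne0$, no sample size suffices. Here $B=-2s\tau\,\mathbf b\mathbf b^\top$ in whitened coordinates, so even the leading term cannot vanish. The theorem of [10] is stated for all points, but its proof assumes linearly independent gradients, which means $\rho>0$. Theorem 1 covers all of those points and settles the remaining ones.

For a query drawn from the input distribution, $\tau$ is standard normal and $\rho^2$ is chi-squared with $D-1$ degrees of freedom. A typical query thus has $\rho^2$ of order $D$. In this regime, with $L$, $s$, and $\sigma$ fixed, Theorem 9 and Eq. (17) give

$$\mathrm{MSE}\le(1+o(1))\,\mathrm{MSE}_{\rm LS}=\mathcal O(D/N)\qquad\text{as }D\to\infty\text{ and }N/D\to\infty.$$

A number of samples linear in $D$ therefore achieves any fixed accuracy, whereas the rate $N^{-8/(D+8)}$ calls for exponentially many.

## 5 Conclusions

A local metric can remove the whole finite-sample bias of NW regression. For Gaussian data, this is possible at every bandwidth once $N$ is a constant multiple of $\Lambda(\mathbf x)$, and impossible below a smaller constant multiple. The cancellation extends to non-Gaussian inputs and nonlinear targets when the bias matrix is indefinite or the target ignores a direction.

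The metrics of Theorems 1 and 5 depend on the unknown distribution, as does the metric in the theorem of [10]. Their $\mathcal O(1/N)$ error is therefore an oracle bound and is not a minimax rate over a nonparametric class. For Gaussian data, Algorithm 1 attains this rate from the sample alone. How closely a learned metric can approach the oracle for other distributions remains open.
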